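# Pivoting on Signs Alone: Polynomially Many Pivots for the Painted Index and Criss-Cross Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we ask how many pivots are needed by a method that sees only the signs of tableau entries. The classical deterministic rules of this kind can take exponentially many. We give deterministic rules that, for arbitrary real data and without nondegeneracy assumptions, (i) end the painted index algorithm on $n$ indexes within $n^5$ pivots, (ii) end the criss-cross method for a linear program in $n$ variables within $O(n^6)$ admissible pivots, (iii) solve a P-matrix linear complementarity problem of order $d$ within $O(d^5)$ principal pivots, and (iv) end the simplex method, started from a feasible basis, within $n^{O(\log n)}$ pivots. The rules remember the signs they have seen and consult all sign patterns of real matrices that agree with them. Only pivots are counted. Done directly, the consultation takes at least exponential time, and we do not claim polynomial running time.

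KEYWORDS: Tucker tableau, painted index algorithm, criss-cross method, simplex method, linear complementarity, unique sink orientation.

## 1. Introduction

Consider the homogeneous system

$$Tx=0, \tag{1}$$

where $T$ is a real $r\times n$ matrix of rank $r$ and $1\le r<n$. A set $B$ of $r$ column indexes is a *basis* if the submatrix $T_B$ is invertible. With $N$ the set of remaining indexes, (1) becomes

$$x_i=\sum_{j\in N}a_{ij}x_j,\qquad i\in B. \tag{2}$$

The matrix $A=(a_{ij})=-T_B^{-1}T_N$ is the *Tucker tableau* of $B$. A *pivot* on a nonzero entry $(k,j)$ exchanges the basic index $k$ with the nonbasic index $j$.

By a *sign rule* we mean a deterministic rule that chooses each pivot from the bases visited so far and the signs $(+,0,-)$ of the entries of their tableaus. The rule knows the dimensions and the combinatorial description of its task, such as the painting in §3. It never sees the magnitude of an entry. We charge it for its pivots and not for its deliberation.

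Sign rules are an old part of linear programming. Rockafellar's painted index algorithm [2] uses one, and Tseng's relaxation method [1] relies on that algorithm for its ascent directions. Bland's rule [3] and the least-index criss-cross method [4] are other examples. These methods have short finiteness proofs, but the least-index rules can take exponentially many pivots [5], [6]. So can Zadeh's rule, which has memory [7]. The best general bounds known to us for combinatorial pivot rules are randomized and subexponential, of the form $\exp(O(\sqrt{n\log n}))$ or somewhat smaller [8]–[10].

Short sequences of admissible criss-cross pivots do exist [11], [12]. They are constructed from a known solution, however, and Fukuda and Terlaky [13] asked for a polynomial criss-cross method. The strongly polynomial algorithms for linear programming announced in 2026 (see [14] and the account given there) work with the numerical data. They leave open whether the signs alone carry enough information.

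The same question arises for linear complementarity problems with a P-matrix, where the signs define a unique sink orientation of a cube [15], [16]. Few orientations come from matrices [17]. Weber and Widmer [18] asked whether this can be exploited to find the sink faster, and showed that it can for a special subclass. For unrestricted orientations, an almost cubic lower bound appeared recently [19].

We show that signs suffice for a polynomial number of pivots in the painted index algorithm, the criss-cross method and P-matrix complementarity. For the simplex method we obtain a quasi-polynomial number. This is the same type of bound that Kalai [20] and Kalai and Kleitman [21] proved for the mere existence of a short path.

Three ingredients are borrowed. Real matrices have only $2^{O(n^3)}$ sign patterns of minors [22]–[24]. Keeping all hypotheses consistent with the observations, and following the most popular prediction, is the halving method of learning theory [25]; related counting arguments appear in [26] and [27]. Finally, our single steps come from the existence proofs in [11], [12], [15] and [20].

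Counting alone is not enough, since one special basis hidden among exponentially many cannot be found quickly. Our contribution is to organize the pivots so that a short run either solves the problem or disproves a sizable fraction of the hypotheses.

The paper proceeds as follows. In §2 we set up the voting scheme. In §3, §4 and §5 we apply it to the painted index algorithm, the criss-cross method and linear complementarity. In §6 we treat the simplex method, in §7 we discuss implementation and consequences, and in §8 we list what remains open.

## 2. Candidates and Votes

Fix $n$ and the starting basis $B_0$. Multiplying $T$ by $T_{B_0}^{-1}$ changes no tableau, so we assume $T_{B_0}=I$. The *pattern* of $T$ is the vector of signs of all its $r\times r$ minors. By Cramer's rule, the pattern determines which sets are bases and the sign of every entry of every tableau.

**Proposition 1** The number of patterns is at most $2^{n^3}$.

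Proof: See Appendix A.

Choose one matrix of each pattern and call these matrices the *candidates*. If the input is promised to lie in some family, we use only the patterns that occur in the family and choose the candidates from it. Let $\nu\le 2^{n^3}$ be the number of candidates.

At any moment, let $V$ be the set of candidates that would have produced all the observations made so far. The set $V$ only shrinks. It is never empty, because it contains the candidate with the pattern of the input. It depends only on the observations, so a sign rule may use it freely.

A *claim* is a statement that is true or false for each candidate. A *vote* is held on a list of at most $n$ claims such that every member of $V$ satisfies at least one of them. The vote *adopts* a claim satisfied by the largest number of members of $V$. Ties, and all other free choices below, are settled by a fixed order. An adopted claim is *refuted* once no member of $V$ satisfies it.

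Our rules run in *attempts*. Each attempt starts from the tableau and the set $V$ left by the previous one.

**Proposition 2** Suppose that every attempt either solves the problem or ends with the refutation of a claim adopted during that attempt. Then there are at most $1+n\ln\nu\le n^4$ attempts.

Proof: When a claim is adopted, it holds for at least $|V|/n$ members of $V$. When it is refuted, all of them have left $V$. After $t$ unsuccessful attempts we therefore have $1\le|V|\le(1-1/n)^t\nu$, so $t\le n\ln\nu$. Finally, $1+n^4\ln2\le n^4$ for $n\ge2$. Q.E.D.

## 3. The Painted Index Algorithm

A *painting* colours each index black, white, green or red. Negating a column of $T$ interchanges the roles of white and black, so we assume that no index is white. One black index $s$ is the *lever*.

A *primal solution* for the painting is a vector $x$ with

$$Tx=0,\qquad x_s>0,\qquad x_j\ge0\ \text{ for black } j,\qquad x_j=0\ \text{ for red } j.$$

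A *dual solution* is a vector $v$ in the row space of $T$ with

$$v_s>0,\qquad v_j\ge0\ \text{ for black } j,\qquad v_j=0\ \text{ for green } j.$$

By the Farkas lemma, exactly one of the two kinds of solution exists ([2], Ch. 10).

Every tableau supplies vectors of both spaces. For nonbasic $j$, let $z^j$ have entry $1$ at $j$, entry $a_{ij}$ at each basic $i$, and zeros elsewhere. Then $Tz^j=0$. For basic $i$, let $v^i$ have entry $1$ at $i$, entry $-a_{ij}$ at each nonbasic $j$, and zeros elsewhere. Then $v^i$ lies in the row space of $T$.

Suppose that $s$ is basic. The compatibility tests of [1, §4] and [2] take the following form.

- A nonbasic index $j$ is a *failing column* if $j$ is black and $a_{sj}>0$, or if $j$ is green and $a_{sj}\ne0$.
- In a black failing column $j$, a basic index $k$ is a *failing row* if $k$ is black and $a_{kj}<0$, or if $k$ is red and $a_{kj}\neq0$.
- In a green failing column $j$, a basic index $k$ is a *failing row* if $k$ is not green and $a_{kj}\ne0$.

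The painted index algorithm stops with a compatible row if there is no failing column. Otherwise it selects a failing column $j$. It stops with a compatible column if $j$ has no failing row, and otherwise it pivots on $(k,j)$ for some failing row $k$. The choice of $j$ and $k$ is free.

If $s$ is nonbasic, the algorithm does the same on $-A^{\top}$ with red and green interchanged. Since $-A^{\top}$ is a tableau for the orthogonal complement of the solution space of (1), everything below carries over to that case.

Call a tableau *dual final* if it has no failing column. Then $v^s$ is a dual solution. Call it *primal final* if some failing column $j$ has no failing row other than $s$. Then $z^j/a_{sj}$ is a primal solution. If this $j$ is black, its column is compatible. If it is green, one permitted pivot on $(s,j)$ makes the column of $s$ vanish outside the green rows, and that column is compatible. So it suffices to reach a final tableau.

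**Painting Attempt**

**Step 0** Let the working painting be the given painting. All tests below refer to the working painting.

**Step 1 (Check)** If the tableau is primal final or dual final, go to Step 4.

**Step 2 (Green column)** If some failing column $j$ is green, pivot on $(k,j)$ for a failing row $k\ne s$ and go to Step 1.

**Step 3 (Vote)** Let $j_0$ be the first failing column. Hold a vote on the following claims:

- for each failing row $k$ of $j_0$, the *primal claim* "if $k$ is painted red, there is a primal solution";
- for each failing column $j$, the *dual claim* "if $j$ is painted green, there is a dual solution".

If the primal claim for $k$ is adopted, pivot on $(k,j_0)$ and paint $k$ red. If the dual claim for $j$ is adopted, pivot on $(k,j)$ for a failing row $k$ of $j$ and paint $j$ green. Go to Step 1.

**Step 4 (Outcome)** The attempt *succeeds* if the tableau is primal final and no dual claim was adopted, or if it is dual final and no primal claim was adopted. Otherwise it *fails*.

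### Validity of the Painting Attempt

**Proposition 3** The votes in Step 3 are legitimate. The attempt makes at most $n-1$ pivots, and each is permitted by the painted index algorithm for the given painting. If the attempt succeeds, its last tableau is final for the given painting. If it fails, a claim that it adopted is refuted.

Proof: We take the four assertions in turn.

*The votes.* There are fewer than $n$ claims. Consider a member of $V$. Its current tableau has the observed signs, and in Step 3 all failing columns are black.

Suppose it has a primal solution $x$ for the working painting. Column $j_0$ has a failing row, because the tableau is not primal final. If some failing row $k$ is red, the primal claim for $k$ holds. Otherwise $z^{j_0}$ vanishes on the red indexes, is positive at $s$, and among the black indexes is negative exactly at the failing rows. Take the largest $\lambda\ge0$ for which $x+\lambda z^{j_0}$ is nonnegative on the black indexes. This vector is a primal solution that vanishes at some failing row $k$. So the primal claim for $k$ holds.

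Suppose instead that it has a dual solution $v$. The vector $v^s$ vanishes on the green indexes, is positive at $s$, and among the black indexes is negative exactly at the failing columns. Take the largest $\lambda\ge0$ for which $v+\lambda v^s$ is nonnegative on the black indexes. This vector is a dual solution that vanishes at some failing column $j$. So the dual claim for $j$ holds.

*The pivots.* Call an index *settled* if it is green and basic, or red and nonbasic. A settled index is never a failing row or column, so it stays settled. Every pivot settles a new index other than $s$. Hence there are at most $n-1$ pivots. An index is settled as soon as it is repainted, so the two indexes of each pivot still have their original colours. The pivot is therefore permitted for the given painting.

*Success.* If no dual claim was adopted, the repainted indexes are red and nonbasic. All rows and all failing columns then have their original colours, so a primal final tableau is primal final for the given painting. If no primal claim was adopted, all columns have their original colours, so a dual final tableau is dual final for the given painting.

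*Failure.* Suppose the last tableau is primal final and some dual claim was adopted. The last such claim says that a certain working painting $P$ has a dual solution. Every later repainting was to red. Hence a primal solution for the last working painting is also one for $P$. Every member of $V$ has such a solution, because its tableau is primal final too. The claim is therefore false for every member of $V$.

Suppose the last tableau is dual final and some primal claim was adopted. Every repainting after the last such claim was from black to green. Hence $v^s$ is a dual solution for the painting named in that claim, and this holds for every member of $V$. The claim is refuted. Q.E.D.

We repeat the attempt, restoring the given painting each time, until it succeeds. Propositions 2 and 3 give the main result of this section.

**Proposition 4** There is a sign rule under which the painted index algorithm stops within $n^5$ pivots, for every real matrix $T$, every painting and lever, and every starting tableau.

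Proof: There are at most $n^4$ attempts of at most $n-1$ pivots each, followed by at most one more pivot. Q.E.D.

## 4. The Criss-Cross Method

Single out a basic index $f$ and a nonbasic index $g$, and call the other indexes *variables*. Every linear program in standard form with consistent equations can be written as

$$\text{maximize } x_f\quad\text{subject to}\quad Tx=0,\quad x_g=1,\quad x_j\ge0\ \text{ for every variable } j. \tag{LP}$$

The basic solution of a tableau has $x_k=a_{kg}$ for basic $k$. In what follows $k$ ranges over the basic variables and $j$ over the nonbasic variables.

A criss-cross method [13] may pivot on $(k,j)$ if

$$a_{kg}<0\ \text{ and }\ a_{kj}>0,\qquad\text{or}\qquad a_{fj}>0\ \text{ and }\ a_{kj}<0. \tag{3}$$

Such pivots are called *admissible*. The method stops at a *terminal* tableau, which is one of the following:

- *optimal*: all $a_{kg}\ge0$ and all $a_{fj}\le0$;
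- *primal inconsistent*: some $k$ has $a_{kg}<0$ and $a_{kj}\le0$ for all $j$;
- *dual inconsistent*: some $j$ has $a_{fj}>0$ and $a_{kj}\ge0$ for all $k$.

For a set $Z$ of nonbasic variables, let LP$(Z)$ be (LP) with the added constraints $x_Z=0$. Its tableau is obtained by ignoring the columns in $Z$. We use three tests on LP$(Z)$. Each is a single Painting Attempt, in which the indexes not mentioned are black.

1. *Primal test.* The lever is $g$, the index $f$ is green, and $Z$ is red. On success, either the basic solution is feasible or the tableau is primal inconsistent for LP$(Z)$.

2. *Dual test.* The lever is $f$, and $Z\cup\{g\}$ is red. On success, either $a_{fj}\le0$ for all $j\notin Z$ or the tableau is dual inconsistent for LP$(Z)$.

3. *Vertex test.* This is applied when the basic solution is feasible. It is the dual test with the basic variables of positive value painted green. All its pivots are in rows with $a_{kg}=0$, so the basic solution does not move. On success, either the tableau is optimal for LP$(Z)$, or some column $j\notin Z$ has $a_{fj}>0$ and $a_{kj}\ge0$ whenever $a_{kg}=0$. In the second case a short step along $z^j$ shows that the basic solution is not optimal for LP$(Z)$.

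Every pivot of these tests satisfies (3). Their conclusions follow from observed signs, so they hold for every member of $V$.

**Criss-Cross Attempt**

If any test fails, the attempt ends at once.

**Step 0** Set $t=0$ and $Z_0=\emptyset$.

**Step 1 (Tests)** Run the primal test and then the dual test on LP$(Z_t)$. If either finds an inconsistent tableau, end the attempt there.

**Step 2 (Deletion)** If all $a_{kg}\ge0$, go to Step 3. Otherwise hold a vote on the claims

"LP$(Z_t)$ has an optimal solution with $x_k=0$",

one for each $k$ with $a_{kg}<0$. For the adopted $k$, pivot on an entry $a_{kj}>0$ with $j\notin Z_t$. Set $Z_{t+1}=Z_t\cup\{k\}$, increase $t$ by one, and go to Step 1.

**Step 3 (Restoration)** The tableau is now optimal for LP$(Z_t)$. If $t=0$, stop. Otherwise run the vertex test on LP$(Z_{t-1})$. If it gives an optimal tableau, decrease $t$ by one and repeat Step 3. If not, end the attempt.

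**Proposition 5** There is a sign rule that reaches a terminal tableau of (LP) within $3n^6$ admissible pivots, for all real data and every starting basis.

Proof: We first check Step 2. The two tests have shown that, for every member of $V$, LP$(Z_t)$ is feasible and $a_{fj}\le0$ for all $j\notin Z_t$. Feasibility gives the positive entry needed for the pivot. The two facts together give an optimal solution $x^*$, and they show that the current basic solution $x$ has $x_f\ge x^*_f$.

Move from $x^*$ towards $x$ as far as feasibility allows. The objective does not decrease, so the point reached is optimal. It has a zero at some $k$ with $a_{kg}<0$. Hence every member of $V$ satisfies one of the claims, and the vote is legitimate.

Next we check that an attempt either reaches a terminal tableau or refutes one of its claims.

- If a test fails, Proposition 3 applies.
- If Step 1 finds an inconsistent tableau with $t=0$, that tableau is terminal. A tableau that is dual inconsistent for LP$(Z_t)$ is terminal for any $t$.
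- If Step 1 finds LP$(Z_t)$ primal inconsistent with $t>0$, the claim adopted for LP$(Z_{t-1})$ is refuted.
- If the attempt ends in Step 3 with $t>0$, then for every member of $V$ the optimal value of LP$(Z_{t-1})$ exceeds that of LP$(Z_t)$. The same claim is refuted.
- If the attempt stops in Step 3 with $t=0$, the tableau is optimal.

There are at most $n$ values of $t$. Each accounts for at most three tests and one further pivot, so an attempt makes at most $3n^2$ pivots. Proposition 2 completes the proof. Q.E.D.

## 5. Linear Complementarity

Consider the problem of finding $w,z\in\mathbb R^d$ with

$$w=q+Mz,\qquad w\ge0,\qquad z\ge0,\qquad w_iz_i=0\ \text{ for all } i, \tag{LCP}$$

where $M$ is a P-matrix, that is, all its principal minors are positive. The equations form a system (1) with $n=2d+1$ indexes.

We use the following standard facts [28]. The problem has exactly one solution. Every choice of one variable from each pair $(w_i,z_i)$ is a basis, and its tableau is again a problem of this form with a P-matrix. For every $y\ne0$ there is an $i$ with $y_i(My)_i>0$.

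A *Bard-type* method repeatedly selects a negative basic variable and exchanges it with its partner.

**Proposition 6** There is a Bard-type sign rule that solves (LCP) within $O(d^5)$ pivots, for every P-matrix $M$, every $q$, and every complementary starting basis. It reads only the signs of the basic variables.

Proof: Choose the candidates among problems with a P-matrix. An attempt starts with all pairs *free*. While some free pair has a negative basic variable, the attempt pivots on one such pair, chosen by the vote below, and declares that pair *frozen*. It therefore makes at most $d$ pivots.

After $t$ pivots, let $S_t$ be the following problem. The equations of (LCP) hold. The $t$ variables that have left the basis are zero, and their partners are unrestricted. The free pairs are nonnegative and complementary. Deleting the frozen rows and columns from the current tableau turns $S_t$ into a problem with a P-matrix, so $S_t$ has a unique solution.

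For each free pair with a negative basic variable, the claim is "this variable is zero in the solution of $S_t$".

To see that one claim holds, write the reduced problem as $\bar w=\bar q+\bar M\bar z$ and let $(\bar w,\bar z)$ be its solution. Since $\bar q$ has a negative entry, $\bar z\ne0$. Choose $i$ with $\bar z_i(\bar M\bar z)_i>0$. Then $\bar z_i>0$, so $\bar w_i=0$ and $\bar q_i=-(\bar M\bar z)_i<0$. The claim for $i$ holds.

If the claim adopted for $S_t$ is true, the solution of $S_t$ also solves $S_{t+1}$. By uniqueness the two solutions then coincide.

At the end of the attempt, all free basic variables are nonnegative. If the frozen ones are too, (LCP) is solved. Otherwise take the most recently frozen pair whose basic variable is negative, and say it was frozen in passing from $S_t$ to $S_{t+1}$. For every member of $V$, the final basic solution solves $S_{t+1}$ and does not solve $S_t$. The claim adopted for $S_t$ is refuted.

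By Proposition 2 there are at most $d(2d+1)^4$ pivots. Q.E.D.

The bound improves if we may jump between bases. A *unique sink orientation* of the $d$-cube is an orientation of its edges in which every face has exactly one sink. A *vertex evaluation* returns the set of directions of the edges leaving a vertex. The map from vertices to these sets is a bijection onto the subsets of $\{1,\dots,d\}$ [16].

If no basic variable of (LCP) is zero in any complementary basis, the sets of negative basic variables define such an orientation. Its sink is the solution [15].

**Proposition 7** For every known family of $\nu$ unique sink orientations of the $d$-cube, a deterministic algorithm finds the sink with at most $1+\log_2\nu$ vertex evaluations. In particular, $O(d^3)$ evaluations suffice for the orientations of nondegenerate P-matrix problems.

Proof: Let $V$ consist of the members of the family that agree with the evaluations so far. If some vertex has no answer shared by more than half of $V$, evaluate that vertex.

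Otherwise every vertex has a majority answer. For any two vertices, some member of $V$ gives the majority answer at both, so their majority answers differ. The majority answers thus run through all subsets of $\{1,\dots,d\}$. Evaluate the vertex whose majority answer is empty.

In both cases we find the sink or at most half of $V$ remains. The last assertion follows from Proposition 1. Q.E.D.

## 6. The Simplex Method

We return to (LP), now with a feasible starting basis and $d\ge1$ nonbasic variables. A nonbasic variable $j$ is *improving* if $a_{fj}>0$. The rule chooses an improving variable to enter. The ratio test then names the leaving variable or reports that the problem is unbounded.

Ties in the ratio test are broken lexicographically. That is, we add $\tau,\tau^2,\dots$ to the values of the starting basic variables, for a sufficiently small $\tau>0$. Each pivot is then a simplex pivot of the original problem, and it strictly increases the objective of the perturbed problem.

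The rule of this section observes only the successive bases and their sets of improving variables. These observations are determined by the pattern of $T$. Indeed, the sign of each perturbed basic variable can be read from the signs in its tableau row, and the leaving variable is the one whose departure keeps the perturbed basis feasible. So the candidates of §2 still serve.

A simplex method cannot go back to try another edge, and we use a different kind of attempt. Fix the set $V$ at the start of an attempt. A *path* is a sequence of pivots from the current basis, together with the set of improving variables after each pivot. It is *popular* if more than half of the members of $V$ would produce it when given its entering variables. The empty path is popular.

A popular path is *closing* if one of the following holds at its end:

- there is no improving variable;
- for some improving variable $j$, no extension by one pivot with $j$ entering is popular.

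**Proposition 8** There is a closing path with at most $(2d)^{1+\log_{3/2}n}$ pivots.

Proof: See Appendix B.

**Proposition 9** There is a deterministic rule for the entering variable that reads only the bases visited and their sets of improving variables, and under which the lexicographic simplex method stops within

$$(1+n^3)\left(1+(2d)^{1+\log_{3/2}n}\right)=n^{O(\log n)}$$

pivots, for all real data and every feasible starting basis.

Proof: An attempt selects a shortest closing path. It follows the entering variables of that path for as long as the observations agree with the path. If an observation disagrees, the method has stopped or fewer than half of the members of $V$ remain, and the attempt ends.

Suppose the end of the path is reached. If no variable is improving, the basis is optimal. Otherwise enter the variable $j$ from the definition of a closing path. Either the problem is found to be unbounded, or the resulting path is not popular and at most half of $V$ remains.

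Thus there are at most $1+\log_2\nu\le1+n^3$ attempts, and Proposition 8 bounds the length of each. Q.E.D.

## 7. Implementation and Consequences

1. (Memory and work space)

   The set $V$ need not be stored, since the history of observations determines it. For the rules of Propositions 4–6 this history has polynomial length.

   Each claim in those rules is equivalent to the existence of a tableau with prescribed signs. In §3 this is a final tableau for the repainted problem. In §4 it is an optimal tableau of LP$(Z_t)$ with $x_k=0$. In §5 it is a complementary tableau that solves $S_t$ with the named variable zero. So a claim can be tested on a pattern by running through all bases.

   The attainable sign vectors of exponentially many polynomials of the kind in Appendix A can be enumerated in polynomial work space [29]. Hence these three rules can be computed in polynomial space.

2. (Degenerate pivots)

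   Repeating the vertex test of §4 until it succeeds gives a sign rule against stalling. At any vertex, within $n^5$ degenerate pivots, it proves optimality or finds an improving edge or ray. A linear bound is known when an improving direction is supplied [30].

3. (The relaxation method)

   Step 1 of the relaxation iteration in [1] runs the painted index algorithm until a dual ascent or a primal rectification is available. Proposition 4 bounds the number of pivots in such a search by a polynomial. We make no claim about the number of iterations, whose finiteness in [1] uses a particular priority order.

4. (Computation trees)

   For fixed $d$, the rule of Proposition 6 is a finite decision tree that branches on signs. Each pivot takes $O(d^2)$ arithmetic operations. So P-matrix complementarity problems with real data have algebraic computation trees of depth $O(d^7)$, and no superpolynomial lower bound holds in that model.

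## 8. Conclusion and Extensions

The signs of Tucker tableaus carry enough information to solve linear programs and P-matrix complementarity problems in polynomially many pivots. They also suffice to steer the simplex method in quasi-polynomially many. The exponential lower bounds known for particular rules therefore cannot be extended to all sign rules with memory.

Three questions remain open. The first is whether the votes can be replaced by a computation of polynomial time, which a full answer to the question of [13] by a sign rule would require. The second concerns oriented matroids that do not come from matrices, which are too numerous for our counting argument. The third is whether the bound of Proposition 9 can be made polynomial. That would imply a polynomial bound on the length of a shortest monotone path to the optimum.

## Appendix A

In this appendix we prove Proposition 1. We use the following form of Warren's theorem ([22]; see [24] for the version with zeros). If $p\ge u$, then $p$ real polynomials of degree at most $\Delta$ in $u$ variables attain at most $(8e\Delta p/u)^u$ sign vectors in $\{+,0,-\}^p$.

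Proof: Since $T_{B_0}=I$, the matrix $T$ has $u=r(n-r)\le n^2/4$ free entries. Its $r\times r$ minors are $p=\binom nr$ polynomials in these entries, and $u\le p\le2^n$. Their degrees are at most $\min(r,n-r)\le u$. The number of patterns is therefore at most

$$(8e\,2^n)^{n^2/4}\le2^{(n+5)n^2/4}\le2^{n^3},$$

where the last inequality uses $n\ge2$. Q.E.D.

## Appendix B

In this appendix we prove Proposition 8. The recursion is adapted from Kalai [20]. His proof selects, among the facets within reach, the one with the best optimal value. The members of $V$ need not agree on that facet. We replace the ordering of facets by a pairwise comparison, using the fact that any two popular paths are produced by a common member of $V$.

Proof: For integers $\delta,k\ge0$ put $k'=\lfloor 2k/3\rfloor$ and define

$$h(0,k)=0,\qquad h(\delta,0)=1\quad(\delta\ge1),$$

$$h(\delta,k)=h(\delta-1,k)+2h(\delta,k')\quad(\delta,k\ge1). \tag{B.1}$$

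Let $\pi$ be a popular path, and let $F$ be a set of variables that are nonbasic at its end. An *$F$-extension* of $\pi$ is a popular path obtained by appending zero or more pivots, none of which enters a variable of $F$. Its *length* is the number of appended pivots. It is *$F$-optimal* if no variable outside $F$ is improving at its end.

We prove the following statement by induction on $\delta+k$.

> (∗) Let $|F|=d-\delta$, and let $K$ be a set of at most $k$ variables. Then $\pi$ has an $F$-extension of length at most $h(\delta,k)$ that (a) is closing, or (b) is $F$-optimal, or (c) has positive length and ends with a pivot whose leaving variable is outside $K$.

If $\delta=0$, then $\pi$ itself satisfies (b). Suppose $\delta\ge1$ and $k=0$. If $\pi$ satisfies neither (a) nor (b), some variable outside $F$ is improving, and there is a popular extension in which it enters. That extension satisfies (c).

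Now let $\delta,k\ge1$, and suppose for contradiction that

$$\text{no } F\text{-extension of } \pi \text{ of length at most } h(\delta,k) \text{ satisfies (a), (b) or (c).} \tag{B.2}$$

Let $\sigma$ be an $F$-extension of $\pi$ of length at most $h(\delta,k)-h(\delta,k')$. Let $E(\sigma)$ be the set of variables that leave in the last pivot of some $F$-extension of $\sigma$ of length between $1$ and $h(\delta,k')$. We claim that

$$E(\sigma)\subseteq K\qquad\text{and}\qquad|E(\sigma)|>k'. \tag{B.3}$$

The inclusion follows from (B.2). If $|E(\sigma)|\le k'$, apply (∗) to $\sigma$, $F$ and the set $E(\sigma)$, with parameters $(\delta,k')$. Outcome (c) is impossible by the definition of $E(\sigma)$. Outcomes (a) and (b) contradict (B.2). This proves (B.3).

Put $R=E(\pi)$. For each $i\in R$, take an $F$-extension of $\pi$ of length at most $h(\delta,k')$ that ends with $i$ leaving. Apply (∗) to it with the sets $F\cup\{i\}$ and $K$ and with parameters $(\delta-1,k)$. By (B.2), only outcome (b) can occur. We obtain an $F$-extension $\sigma_i$ of $\pi$ that ends with $i$ nonbasic and is $(F\cup\{i\})$-optimal. Its length is at most

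$$h(\delta,k')+h(\delta-1,k)=h(\delta,k)-h(\delta,k').$$

So (B.3) applies to $\sigma_i$.

Next we show that for $i,j\in R$, possibly equal,

$$j\in E(\sigma_i)\quad\text{and}\quad i\in E(\sigma_j)\quad\text{cannot both hold.} \tag{B.4}$$

Suppose both hold. The two extensions that witness this are popular, so one member of $V$ produces both. For $l\in\{i,j\}$, let $\varphi(l)$ be the maximum of that member's perturbed objective on the face where the variables of $F\cup\{l\}$ vanish. This maximum is attained at the end of $\sigma_l$.

The extension of $\sigma_i$ starts at the value $\varphi(i)$, makes at least one strictly improving pivot, and ends on the face of $j$. Hence $\varphi(j)>\varphi(i)$. By symmetry $\varphi(i)>\varphi(j)$, a contradiction. This proves (B.4).

By (B.4), the sum of $|E(\sigma_i)\cap R|$ over $i\in R$ is at most $|R|(|R|-1)/2$. So some $i\in R$ has $|E(\sigma_i)\cap R|<|R|/2$. By (B.3) we have $R\subseteq K$, $E(\sigma_i)\subseteq K$ and $|R|>2k/3$. Therefore

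$$|E(\sigma_i)|<(k-|R|)+\frac{|R|}{2}<\frac{2k}{3}.$$

Thus $|E(\sigma_i)|\le k'$, contrary to (B.3). This proves (∗).

Apply (∗) to the empty path, with $F=\emptyset$, with $K$ the set of all variables, and with $k=n$. Outcome (c) is impossible, and (b) implies (a). So there is a closing path with at most $h(d,n)$ pivots.

Finally, $h$ is nondecreasing in $\delta$, and (B.1) gives, for $k\ge1$,

$$h(d,k)=2\sum_{\delta=1}^{d}h(\delta,k')\le2d\,h(d,k').$$

The map $k\mapsto k'$ takes $n$ to $0$ in at most $1+\log_{3/2}n$ steps. Hence $h(d,n)\le(2d)^{1+\log_{3/2}n}$. Q.E.D.
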